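# Sparse Recovery with Dependent and Noisy Data: What Nonlinear Observations Can Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples support recovery needs when the variables are seen through noise and the observation model is the most favorable one. For $D$ conditionally IID variables, we find the exact threshold over all observation models that are symmetric in the $K$ salient variables, whenever $K\to\infty$ and $K=o(D)$. It is an explicit function of the singular values of the noise channel, and finitely many additive statistics come arbitrarily close to it. For equicorrelated Gaussian variables with additive noise, these statistics let a near-linear-time decoder find almost all of the support with fewer samples than any decoder needs under linear observations. This decoder is within a factor $\pi^2/6$ of the optimum over all symmetric models and decoders. The converse rests on a dimension-free inequality for square roots of functions on product spaces.

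## 1 Introduction

Suppose that a label $Y$ is generated from variables $X=(X_1,\ldots,X_D)$, but depends only on those in an unknown set $S$ of size $K$:
$$P(Y|X)=P(Y|X_S).\tag{1}$$
Aksoylar and Saligrama [1] studied the recovery of $S$ from $N$ samples under (1) and a symmetry condition on $P(Y|X_S)$. They allowed the variables to be coupled through a latent parameter $\theta$. For the linear model, they also treated a decoder that sees only a noisy copy $Z$ of $X$.

Their setting suggests a question: *when the variables are noisy, how much can be gained by replacing the linear observation with a nonlinear one?* A symmetric observation could report $\sum_{k\in S}X_k^2$, higher power sums, quantiles, or all of these to infinite precision. We show that the gain is a constant factor, and we determine the best achievable sample complexity.

For a concrete case, take unit-variance Gaussian variables with pairwise correlation $\rho$, each seen in Gaussian noise of variance $\nu$. Put $\omega=\nu/(1-\rho)$. To find all but $o(K)$ elements of $S$ from $Y=\sum_{k\in S}X_k$, one needs at least $2K\log(D/K)/\log(1+1/\omega)$ samples, to first order. Under the best symmetric model the denominator becomes
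$$\sum_{j\ge1}\log\frac1{1-(1+\omega)^{-j}}.$$
The linear observation accounts only for the term $j=1$. The whole sum lies between $1/\omega$ and $\pi^2/(6\omega)$.

In general, let $\lambda_j(\theta)$ be the squared nontrivial singular values of the noise channel given $\theta$. The optimal sample complexity of exact recovery is asymptotic to
$$\max\left\{\frac{2K\log(D/K)}{\mathbb E\sum_j\log\frac1{1-\lambda_j(\theta)}},\ \ \frac{2K(\sqrt{\log K}+\sqrt{\log D})^2}{\mathbb E\sum_j\frac{\lambda_j(\theta)}{1-\lambda_j(\theta)}}\right\}.\tag{2}$$
The first term is the cost of locating most of $S$. The second is the cost of separating the least convincing salient variable from the most convincing irrelevant one.

### 1.1 Related Work and Contributions

**A threshold over all observation models:** The general bounds of [1, 2, 3] take the observation model as given. The exact constants we know of for polynomially growing $K$ concern particular models, such as noisy group testing [4]. Work on noisy or missing variables [1, 2, 5, 6] gives orders of magnitude, mostly for linear observations. We optimize over the model and obtain matching constants throughout the sublinear regime. The shapes of the two terms in (2) are familiar from Gaussian linear problems [7, 8].

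**Unordered samples:** The most informative symmetric observation is the unordered list of salient values. Testing one candidate set on one sample is then the broken sample problem. Bai and Hsing [9] and Jiao, Wu and Xu [10] determined when its likelihood ratio is bounded in $L^2$ and described its Gaussian limit. Theorem 2.1 is essentially a consequence of their work, and our use of histograms follows [10]. We rederive the facts we need through the classical Hermite limits of symmetric statistics [11]. Shuffled regression [12] is a different problem, since there the order of the samples is lost.

**The information in a single variable:** The Gaussian limit does not determine the second term of (2). One variable contributes information of order $1/K$, which a limit with error $o(1)$ cannot detect. For related permutation mixtures, Han and Niles-Weed [13] bound the effect of one coordinate by $O(1/K)$ when the channel has bounded $\chi^2$ diameter. We need the exact constant, including for Gaussian channels with unbounded input. We obtain it from a product-space analogue of the square-root estimate of Lions and Villani [14]. This analogue, Lemma 2.1, appears to be new.

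**Decoding with a hidden latent parameter:** Our converse reveals $\theta$ to the decoder, while our decoders never see it. The fast decoder combines two standard methods, correlation screening (see [15]) and iterative hard thresholding [16], without splitting the samples.

### 1.2 Problem setup

**Notation.** Subscripts index variables, a superscript $(n)$ indexes samples, and a superscript $N$ collects all samples. Logarithms are natural. All alphabets are standard Borel spaces.

**Problem setup.** Given $S$, the samples $(\theta,X,Z,Y)$ are IID. The decoder receives $(Z^N,Y^N)$ and returns a set $\hat S$ of size $K$. We write $P(E)=\Pr[\hat S\ne S]$. Recovery is *exact* if $P(E)\to0$, and *almost exact* if $|\hat S\setminus S|/K\to0$ in probability. In all asymptotic statements $K\to\infty$, $K=o(D)$, and the law of $(\theta,X_1,Z_1)$ is fixed. The observation model and its alphabet may change with $D$.

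## 2 Recovery and Error Bounds

Let $P_\theta$ and $Q_\theta$ be the laws of $X_1$ and $Z_1$ given $\theta$. Define
$$\lambda_j(\theta)=\sup_F\ \min_{h\in F\setminus\{0\}}\frac{\mathbb E_\theta\big[\mathbb E[h(Z_1)|X_1]^2\big]}{\mathbb E_\theta[h(Z_1)^2]},\tag{3}$$
where $F$ ranges over $j$-dimensional spaces of centered functions in $L^2(Q_\theta)$. Set $\lambda_j=0$ if there is no such space. Put
$$\chi_\theta=\sum_j\lambda_j,\qquad C_\theta=\sum_j\log\frac1{1-\lambda_j},\qquad J_\theta=\sum_j\frac{\lambda_j}{1-\lambda_j},$$
and let $\chi\le C\le J$ be their averages over $\theta$. We use five assumptions.

- **(A1) Uniform support:** $S$ is a uniformly random $K$-subset, independent of the variables and their noise.
- **(A2) Markov property:** Given $S$ and $X_S$, the observation $Y$ is independent of $(\theta,X,Z)$.
- **(A3) Dependent and noisy variables:** Given $\theta$, the $X_k$ are IID. Each $Z_k$ is obtained independently from $X_k$ through one channel, which does not depend on $\theta$.
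- **(A4) Symmetry:** $P(Y|X_S)$ depends only on the multiset of entries of $X_S$.
- **(A5) Nondegenerate noise:** $J>0$, and $J_\theta\le B$ almost surely for a constant $B$.

Under (A3), property (1) can fail with $Z$ in place of $X$, because the irrelevant coordinates of $Z$ carry information about $\theta$. Our decoders use this information.

### 2.1 Recovery Conditions and Error Bounds

We begin with a bound for every $(N,K,D)$.

**Theorem 2.1.** *Under (A1)–(A5), every observation model and decoder satisfy*
$$1-P(E)\le\binom DK^{-1/2}\big(\mathbb E\,e^{C_\theta/2}\big)^N.$$
*The maximum of $I(Z_S;Y|\theta)$ over observation models tends to $C/2$ as $K\to\infty$.*

The next two theorems are our main result. Define
$$N_C=\frac{2K\log(D/K)}{C},\qquad N_\chi=\frac{2K\log(D/K)}{\chi},\qquad N_J=\frac{2K(\sqrt{\log K}+\sqrt{\log D})^2}{J}.$$

**Theorem 2.2 (necessity).** *Assume (A1)–(A5) and fix $\epsilon\in(0,1)$. The following hold for every sequence of observation models and decoders, even if $\theta^N$ is revealed.*

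*(a) If $N\le(1-\epsilon)N_C$, then $\mathbb E|\hat S\cap S|=o(K)$.*

*(b) If $N\le(1-\epsilon)\max\{N_C,N_J\}$, then $P(E)\to1$.*

**Theorem 2.3 (sufficiency).** *Assume (A1), (A3) and (A5), and fix $\epsilon>0$. There is a bounded map $\varphi$ into a finite-dimensional space, not depending on $K$ or $D$, such that the model $Y=\sum_{k\in S}\varphi(X_k)$ has the following properties.*

*(a) Almost exact recovery is possible if $N\ge(1+\epsilon)N_C$. Exact recovery is possible if $N\ge(1+\epsilon)\max\{N_C,N_J\}$.*

*(b) With $N_\chi$ in place of $N_C$, both guarantees are achieved in $O(ND\log K)$ operations.*

The proof of Theorem 2.2(b) must rule out rare samples that are unusually informative about individual variables. The following lemma does this. On a product probability space, let $\mathsf E_k$ integrate out coordinate $k$. Put $\Delta_k=I-\mathsf E_k$ and $\Delta=\sum_k\Delta_k$.

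**Lemma 2.1.** *Every nonnegative $f\in L^2$ on a finite product of probability spaces satisfies*
$$\Big\|\sum_k\big(\sqrt f-\sqrt{\mathsf E_kf}\big)^2\Big\|_2\le15\,\|\Delta f\|_2.$$

**Interpretation.** For large $K$, the salient values and their noisy copies behave like independent Gaussian pairs with squared correlations $\lambda_j$. The mutual information of these pairs is $C_\theta/2$, and their total Fisher information is $J_\theta$. A decoder that examines each variable separately collects $\chi_\theta$.

**The noise condition.** The proof of Theorem 2.3 does not use the upper bound in (A5). For IID variables, that bound fails exactly when $C=J=\infty$. Any fixed positive multiple of $K\log(D/K)$ samples then suffices for almost exact recovery. So for IID variables, the bound in (A5) is precisely the condition under which noise imposes a barrier of this order.

**Unknown coefficients.** In [1], asymmetry may be absorbed into coefficients $\beta_S$ shared by all samples. Some restriction on them is needed here, since otherwise $Y$ could list the entries of $X_S$ in the same order in every sample. Finitely many coefficient values, such as the random signs in the experiments of [1], simply rescale the threshold.

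**Corollary 2.1.** *Let $\beta_k$, $k\in S$, be IID on a fixed finite set, with largest atom $p_*$, independently of the variables and their noise. In place of (A4), let $P(Y|X_S,\beta_S)$ depend only on the multiset of pairs $(X_k,\beta_k)$. The threshold for exact recovery, optimized over these models, is $p_*\max\{N_C,N_J\}$.*

## 3 Applications

### 3.1 Correlated Gaussian variables with additive noise

Let $\theta\sim\mathcal N(0,\rho)$, $X_k|\theta\sim\mathcal N(\theta,1-\rho)$ and $Z_k|X_k\sim\mathcal N(X_k,\nu)$, with $0\le\rho<1$ and $\nu>0$. Up to normalization, this is the design of [1, Section 3.2]. Recall that $\omega=\nu/(1-\rho)$.

**Theorem 3.1.** *In this model $\lambda_j=(1+\omega)^{-j}$, and the following hold.*

*(a) $\chi=1/\omega\le C\le\pi^2/(6\omega)$, and $\omega C\to\pi^2/6$ as $\omega\to0$. Hence the thresholds of the fast decoder are at most $\pi^2/6$ times the optimal ones.*

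*(b) For all $(K,D,\rho,\nu)$ and every symmetric model, $P(E)\le1/2$ requires*
$$N\ge\frac{6\omega}{\pi^2}\log\left(\frac14\binom DK\right).$$

*(c) If $Y$ is a possibly randomized function of $\sum_{k\in S}X_k$, Theorem 2.2(a) holds with $\log(1+1/\omega)$ in place of $C$.*

Since $1/\omega>\log(1+1/\omega)$, there is a range of $N$ at every noise level in which the fast decoder finds almost all of $S$, while no decoder finds a positive fraction of it from linear or one-bit observations of the sum.

### 3.2 Missing entries

Let the variables take $q\ge2$ values, with every $P_\theta$ of full support. Suppose each entry is missing independently with probability $p\in(0,1)$.

**Theorem 3.2.** *Whatever the law of $\theta$, the optimal threshold for exact recovery is*
$$\frac{2K}{q-1}\max\left\{\frac{\log(D/K)}{\log(1/p)},\ \frac p{1-p}\big(\sqrt{\log K}+\sqrt{\log D}\big)^2\right\}.$$

Here dependence between the variables has no first-order effect on the optimum.

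## 4 Comparison of the Bounds

The table evaluates the constants of Section 3.1. A larger constant means fewer samples.

| $\omega$ | linear: $\log(1+1/\omega)$ | fast: $\chi$ | optimal: $C$ | $J$ | $\alpha_0$ |
|---|---|---|---|---|---|
| 4 | 0.223 | 0.25 | 0.274 | 0.302 | 0.009 |
| 1 | 0.693 | 1 | 1.242 | 1.607 | 0.054 |
| 0.25 | 1.609 | 4 | 5.693 | 9.557 | 0.168 |
| 0.1 | 2.398 | 10 | 15.16 | 30.97 | 0.262 |

The last column is $\alpha_0=\big((J-\chi)/(J+\chi)\big)^2$. For $K=D^\alpha$, the inequality $N_J\ge N_\chi$ is equivalent to $\alpha\ge\alpha_0$. In that range the fast decoder attains the optimal threshold (2) itself.

## 5 Discussion

Noise in the variables limits what any symmetric observation can reveal about the support, and the spectrum of the noise channel determines the limit. For Gaussian variables, linear observations use only the first singular value and lose an unbounded factor as the noise decreases.

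Two questions remain open. Our sharp thresholds hold at a fixed noise level, and only the non-asymptotic lower bounds apply when the noise vanishes with $K$. We also do not prove that $N_\chi$ is optimal among efficient decoders.

## Appendix

When computing probabilities under the true set, we take $S=\{1,\ldots,K\}$. Constants in $O(\cdot)$ may depend on $B$ and on parameters declared fixed. "With high probability" means with probability tending to one.

### Proof of Lemma 2.1

First let $F=g^2$ with $g\ge0$ on the uniform cube $\{\pm1\}^K$. Write
$$\partial_kg=\tfrac12\big(g|_{x_k=1}-g|_{x_k=-1}\big),\qquad\gamma=\sum_k(\partial_kg)^2.$$
On the cube $\Delta_k=x_k\partial_k$. On any product space the $\Delta_k$ are commuting orthogonal projections, so
$$\|\Delta F\|_2^2=\sum_k\|\Delta_kF\|_2^2+\sum_{k\ne l}\|\Delta_k\Delta_lF\|_2^2.\tag{A.1}$$

Fix $k\ne l$ and all other coordinates, and write $g=m+px_k+qx_l+rx_kx_l$. Put $e=mr+pq$, so that $\partial_k\partial_lF=2e$. Averaging over $(x_k,x_l)$ gives
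$$T:=\mathsf E_k\mathsf E_l\big[\Delta_kF\,(\partial_lg)^2+\Delta_lF\,(\partial_kg)^2\big]=8mpqr+4(p^2+q^2)r^2.$$

Nonnegativity of $g$ means that $|p+q|\le m+r$ and $|p-q|\le m-r$. Hence $r^2\le m^2$ and $p^2+q^2\le2m^2$. There are two cases.

- If $pqr\le0$, one of the two constraints gives $|p|+|q|\le m$. Thus $T/4+p^2q^2\le e^2$.
- If $pqr>0$, then $T/4+p^2q^2\le e^2+m^2r^2\le2e^2$.

In both cases $p^2q^2\le2e^2-T/4$. Using also $m^2r^2\le2e^2+2p^2q^2$, we get
$$\mathsf E_k\mathsf E_l\big[(\partial_kg)^2(\partial_lg)^2\big]=(p^2+r^2)(q^2+r^2)\le p^2q^2+3m^2r^2\le5(\partial_k\partial_lF)^2-\tfrac74T.$$

On the diagonal, $(\partial_kg)^4\le(\partial_kF)^2$ and $\mathsf E_k[\Delta_kF\,(\partial_kg)^2]=0$. Summing over ordered pairs and using (A.1),
$$\|\gamma\|_2^2\le5\|\Delta F\|_2^2-\tfrac72\langle\Delta F,\gamma\rangle\le5\|\Delta F\|_2^2+\tfrac72\|\Delta F\|_2\|\gamma\|_2.$$
Therefore $\|\gamma\|_2\le5\|\Delta F\|_2$.

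For a general product space, take independent random points $Z,Z'$. Let $F(x)$ be the value of $f$ at the point whose $k$th coordinate is $Z_k$ if $x_k=1$, and $Z_k'$ otherwise. Then
$$\mathbb E(\partial_kF)^2=\tfrac12\|\Delta_kf\|_2^2,\qquad\mathbb E(\partial_k\partial_lF)^2=\tfrac14\|\Delta_k\Delta_lf\|_2^2.$$
The cube inequality gives $\mathbb E\gamma^2\le\frac{25}2\|\Delta f\|_2^2$. The law of $\gamma(x)$ does not depend on $x$. The triangle inequality in $L^2$ of the variable $Z'_k$ gives
$$\sum_k\big(\sqrt f-\sqrt{\mathsf E_kf}\big)^2(Z)\le4\,\mathbb E[\gamma(1,\ldots,1)\,|\,Z].$$
Jensen's inequality finishes the proof, since $20/\sqrt2<15$. ∎

### The shuffled observation

Let $U$ list the entries of $X_S$ in a uniformly random order, drawn afresh for each sample. By (A2) and (A4), $Y$ can be simulated from $U$. In the lower bounds we therefore give the decoder $(\theta^N,U^N,Z^N)$, and we may take it to be deterministic.

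Let $\mathbb P$ be the law of $(\theta,U,Z)$. Let $\mathbb Q$ have the same law of $\theta$, with $U\sim P_\theta^{\otimes K}$ and $Z\sim Q_\theta^{\otimes D}$ conditionally independent. We use the same symbols for $N$ samples.

By (A5), the conditional expectation operator in (3) is Hilbert–Schmidt. Given $\theta$, the law of $(X_1,Z_1)$ thus has density
$$\ell(x,z)=\sum_{j\ge0}\sigma_j\phi_j(x)\psi_j(z)$$
with respect to $P_\theta\otimes Q_\theta$. Here $\sigma_0=\phi_0=\psi_0=1$, $\sigma_j=\sqrt{\lambda_j}$, and both families are orthonormal. We retain only indices with $\sigma_j>0$. It follows that
$$L:=\frac{d\mathbb P}{d\mathbb Q}=\frac1{K!}\sum_\pi\prod_{k\le K}\ell(U_{\pi(k)},Z_k).$$

For a finitely supported sequence $\mathbf m=(m_1,m_2,\ldots)$ of nonnegative integers with sum $|\mathbf m|\le K$, let $O_{\mathbf m}$ be the set of tuples $(j_1,\ldots,j_K)$ in which each $j\ge1$ occurs $m_j$ times. Put
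$$\Psi_{\mathbf m}=|O_{\mathbf m}|^{-1/2}\sum_{(j_k)\in O_{\mathbf m}}\prod_k\psi_{j_k}(Z_k),$$
and define $\Phi_{\mathbf m}$ in the same way from $\phi$ and $U$. These families are orthonormal given $\theta$. Expanding the product gives
$$L=\sum_{|\mathbf m|\le K}\sigma^{\mathbf m}\Phi_{\mathbf m}\Psi_{\mathbf m},\qquad\sigma^{\mathbf m}=\prod_j\sigma_j^{m_j}.\tag{A.2}$$

From now on $\mathsf E_k$ and $\Delta$ act on $Z_1,\ldots,Z_K$ under $\mathbb Q$, with $(\theta,U)$ fixed. Since $\Delta\Psi_{\mathbf m}=|\mathbf m|\Psi_{\mathbf m}$,
$$\mathbb E_{\mathbb Q}[L^2|\theta]\le\sum_{\mathbf m}\lambda^{\mathbf m}=e^{C_\theta},\qquad\mathbb E_{\mathbb Q}[(\Delta L)^2|\theta]\le\sum_{\mathbf m}|\mathbf m|^2\lambda^{\mathbf m}\le e^B(B+2B^2).\tag{A.3}$$
For the last inequality, normalize the weights $\lambda^{\mathbf m}$. The $m_j$ become independent geometric variables whose sum has mean $J_\theta$ and variance at most $J_\theta+J_\theta^2$.

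For $|R|\le K$, let $L_R$ be the likelihood ratio of $(\theta,U,Z_R)$ when the salient set contains $R$. It is obtained from $L_{S'}$, for any $K$-set $S'\supset R$, by integrating out $Z_{S'\setminus R}$. Let $L_R^N$ be its product over samples. Finally, put $\Gamma=\sum_{k\le K}(\sqrt L-\sqrt{\mathsf E_kL})^2$.

**Lemma A.1.** *As $K\to\infty$,*
$$\mathbb E_{\mathbb Q}[L\log L]\to C/2,\qquad\mathbb E_{\mathbb Q}\Gamma\to J/4,\qquad\mathbb E_{\mathbb Q}\Gamma^2=O(1).$$
*Moreover, $\mathbb Q(L>0,\ \max_k|\Delta_kL|\le\eta L)\to1$ for every $\eta>0$.*

*Proof.* The bound on $\mathbb E_{\mathbb Q}\Gamma^2$ follows from Lemma 2.1 and (A.3). For the other claims, fix $\theta$ and work under $\mathbb Q$.

Let $u_j,v_j$ be independent standard Gaussians, and let $H_{\mathbf m}$ be the orthonormal Hermite polynomials. By Mehler's formula,
$$G:=\sum_{\mathbf m}\sigma^{\mathbf m}H_{\mathbf m}(u)H_{\mathbf m}(v)=\prod_j\frac{\mathcal N(u_j;\sigma_jv_j,1-\lambda_j)}{\mathcal N(u_j;0,1)}.$$
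The product converges in $L^2$, has mean one, and has independent positive factors. The zero-one law gives $G>0$ almost surely. Also $\partial_{v_j}G=G\,\sigma_j(u_j-\sigma_jv_j)/(1-\lambda_j)$. Under the density $G$, the pair $(u_j,v_j)$ has correlation $\sigma_j$, so
$$\mathbb E[G\log G]=C_\theta/2,\qquad\mathbb E\big[|\nabla_vG|^2/G\big]=J_\theta.$$

We claim the convergence in distribution
$$\Big(L,\ \sum_k(\Delta_kL)^2,\ \max_k|\Delta_kL|\Big)\Longrightarrow\big(G,\ |\nabla_vG|^2,\ 0\big).\tag{A.4}$$
Put $v_j^K=K^{-1/2}\sum_k\psi_j(Z_k)$, and define $u_j^K$ similarly. For each $j$, square integrability gives $\max_k|\psi_j(Z_k)|=o_P(\sqrt K)$. For fixed $d$, expanding logarithms and applying the law of large numbers gives
$$\prod_{k\le K}\Big(1+K^{-1/2}\sum_{j=1}^dt_j\psi_j(Z_k)\Big)=\exp\Big(\sum_{j=1}^d\big(t_jv_j^K-t_j^2/2\big)\Big)+o_P(1).$$
This is uniform over complex $|t_j|\le1$, and over the deletion of any one factor. Compare coefficients by Cauchy's formula, using $K^{-|\mathbf m|}|O_{\mathbf m}|\to1/\prod_jm_j!$. We obtain $\Psi_{\mathbf m}=H_{\mathbf m}(v^K)+o_P(1)$. The same holds, uniformly in $k$, for the function $\Psi_{\mathbf m}^{(-k)}$ built without $Z_k$. Likewise $\Phi_{\mathbf m}=H_{\mathbf m}(u^K)+o_P(1)$.

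With $\mathbf e_j$ the $j$th unit sequence, we have the exact identities
$$\Delta_k\Psi_{\mathbf m}=K^{-1/2}\sum_j\sqrt{m_j}\,\psi_j(Z_k)\Psi^{(-k)}_{\mathbf m-\mathbf e_j},\qquad\partial_jH_{\mathbf m}=\sqrt{m_j}\,H_{\mathbf m-\mathbf e_j}.$$
Together with the central limit theorem and the law of large numbers, they prove (A.4) when both series are restricted to a finite set $\mathcal M$ of indices. The remainder $L'$ of (A.2) satisfies
$$\mathbb E\Big[L'^2+\sum_k(\Delta_kL')^2\Big]\le\sum_{\mathbf m\notin\mathcal M}(1+|\mathbf m|)\lambda^{\mathbf m},$$
and the remainder of $G$ and its gradient satisfy the same bound. Letting $\mathcal M$ grow proves (A.4).

Since $G>0$, the last assertion of the lemma follows, and so does $\Gamma\Rightarrow|\nabla_vG|^2/(4G)$. The $L^2$ bounds on $L$ and $\Gamma$ give convergence of the conditional expectations. These bounds are uniform in $\theta$, so we may average over $\theta$. ∎

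### Proof of Theorem 2.1

Given $\theta^N$, the success probability is at most
$$\binom DK^{-1}\mathbb E_{\mathbb Q}\Big[\max_{S'}L^N_{S'}\,\Big|\,\theta^N\Big]\le\binom DK^{-1}\Big(\sum_{S'}\mathbb E_{\mathbb Q}\big[(L^N_{S'})^2\,\big|\,\theta^N\big]\Big)^{1/2}.$$
Apply (A.3) and average over $\theta^N$. For the second claim, $I(Z_S;Y|\theta)\le I(Z_S;U|\theta)=\mathbb E_{\mathbb Q}[L\log L]$, with equality for $Y=U$. Lemma A.1 gives the limit. ∎

### Proof of Theorem 2.2(a)

Extra samples can be ignored, so take $N=\lfloor(1-\epsilon)N_C\rfloor$. Then $N/K\to\infty$.

By conditional independence, $I(U;Z_i|Z_1,\ldots,Z_{i-1},\theta)=I(U,Z_1,\ldots,Z_{i-1};Z_i|\theta)$. By symmetry this is nondecreasing in $i$. Hence, for $R\subset S$,
$$\mathbb E_{\mathbb P}\log L_R\le\frac{|R|}K\Big(\frac C2+o(1)\Big).$$
Also $\mathbb E_{\mathbb P}e^{|\log L_R|}\le\mathbb E_{\mathbb Q}L_R^2+1\le e^B+1$. Fix $\delta>0$. Bernstein's inequality and a union bound over $2^K$ sets show that, with high probability,
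$$\log L_R^N\le(1-\epsilon)|R|\log(D/K)+\delta N\quad\text{for all }R\subset S.\tag{A.5}$$

Fix $\gamma>0$. A uniform $K$-set contains $R$ with probability at most $(K/D)^{|R|}$. On the event (A.5), the conditional mean of
$$\binom DK^{-1}\sum_{|S'\cap S|\ge\gamma K}L^N_{S'}$$
given $(\theta^N,U^N,Z_S^N)$ is therefore at most
$$\sum_{R\subset S,\ |R|\ge\gamma K}(K/D)^{|R|}L_R^N\le2^K\exp\big(-\epsilon\gamma K\log(D/K)+\delta N\big).$$
For small $\delta$ this is $o(e^{-K})$.

The full average $\binom DK^{-1}\sum_{S'}L_{S'}^N$ is the density of the data with respect to $\mathbb Q$. It is thus below $e^{-K}$ with probability at most $e^{-K}$. By Markov's inequality, a posterior draw $S'$ has $|S'\cap S|<\gamma K$ with high probability. As $\gamma$ is arbitrary, $\mathbb E|S'\cap S|=o(K)$.

Let $p_k$ be the posterior probability that $k\in S$. Every decoder satisfies
$$\mathbb E|\hat S\cap S|=\mathbb E\sum_{k\in\hat S}p_k\le\Big(K\,\mathbb E\sum_kp_k^2\Big)^{1/2}=\big(K\,\mathbb E|S'\cap S|\big)^{1/2}=o(K).\qquad∎$$

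### Proof of Theorem 2.2(b)

By part (a) and passage to subsequences, we may assume that $N=\lfloor(1-\epsilon)N_J\rfloor$ and $\sqrt{\log K/\log D}\to a\in[0,1]$. If $a=0$, then $N_J\le(1+o(1))N_C$ and part (a) applies. So let $a>0$, and put
$$s=NJ/K\sim2(1-\epsilon)(1+a)^2\log D.$$
We will choose constants $t,\delta,\kappa>0$ at the end. Set $\tau=s(\frac12-t+\delta)$ and $\tau'=s(\frac{t^2}2+\delta)$.

**Step 1: one weak column prevents recovery.** We adapt the change of measure of Verdú and Han [17], used for support recovery in [3], so that the omitted index may depend on the data.

For $|R|=K-1$, let $g_R=L_R+\kappa/K$, with product $g_R^N$ over samples. Let $\mathcal A$ be the event that $L_S^N\le e^\tau g^N_{S\setminus k}$ for some $k\in S$. Then
$$\Pr[\hat S=S,\ \mathcal A]\le\binom DK^{-1}e^\tau\,\mathbb E_{\mathbb Q}\sum_{|R|=K-1}g_R^N\le\frac K{D-K+1}\,e^{\tau+\kappa s/J}.\tag{A.6}$$

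**Step 2: weights within one sample.** On $\{L>0\}$, put $r_k=1-\sqrt{\mathsf E_kL/L}$, which is less than one almost surely. Let $R_1=\sum_kr_k$ and $R_2=\sum_kr_k^2$. Then
$$LR_2=\Gamma,\qquad2LR_1=\Delta L+\Gamma.$$
By Lemma A.1, there is a sequence $\eta\to0$ for which the event $\mathcal G=\{L>0,\ \max_k|r_k|\le\eta\}$ has $\mathbb Q(\mathcal G)\to1$. Both $\Gamma$ and $\Delta L$ are bounded in $L^2(\mathbb Q)$, and $\mathbb E_{\mathbb Q}\Delta L=0$. Consequently
$$\begin{gathered}\mathbb E_{\mathbb P}[R_2;\mathcal G]\to J/4,\qquad\mathbb E_{\mathbb P}[2R_1;\mathcal G]\to J/4,\\ \mathbb E_{\mathbb P}|R_1|=O(1),\qquad\mathbb E_{\mathbb P}[|R_1|+R_2;\mathcal G^c]\to0.\end{gathered}\tag{A.7}$$

We construct weights $w_k\ge0$ with $\sum_kw_k=K$, and numbers $\xi_k\ge\log(L/g_{S\setminus k})$, such that
$$\begin{gathered}\mathbb E_{\mathbb P}\sum_kw_k\xi_k=J(\tfrac12-t)+o(1),\qquad\mathbb E_{\mathbb P}\sum_kw_k\log w_k\le\tfrac12Jt^2+o(1),\\ \mathbb E_{\mathbb P}\sum_kw_k(\xi_k^2+\log^2w_k)=O(1).\end{gathered}\tag{A.8}$$
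Terms with $w_k=0$ are zero. There are three cases.

*On $\mathcal G$,* take $w_k=1-2t(r_k-R_1/K)$ and $\xi_k=-2\log(1-r_k)$. Taylor expansion and the bound $R_1^2/K\le\eta|R_1|$ give
$$\sum_kw_k\xi_k=2R_1+(1-4t)R_2+O\big(\eta(|R_1|+R_2)\big),\qquad\sum_kw_k\log w_k\le(2t^2+O(\eta))R_2.$$
The third sum in (A.8) is $O(R_2)$. By (A.7), this case supplies the stated right-hand sides.

*Off $\mathcal G$, if $R_2\le K/8$,* let $b=|\{k:r_k>1/2\}|$, so that $b\le4R_2\le K/2$. Take $w_k=\mathbf 1\{r_k\le1/2\}/(1-b/K)$ and the same $\xi_k$. For $r_k\le1/2$ we have $|\xi_k-2r_k|\le2r_k^2$ and $|\xi_k|\le4|r_k|$. Also $\sum_{r_k>1/2}r_k\le2R_2$, and every positive weight has $0\le\log w_k\le2b/K$. All three sums are therefore $O(|R_1|+R_2)$, and this case contributes $o(1)$.

*Off $\mathcal G$, if $R_2>K/8$,* then $KL<8\Gamma$. Take $w_k=1$ and $\xi_k=\log^+(8\Gamma/\kappa)$, which is admissible because $g_{S\setminus k}\ge\kappa/K$. For $i=1,2$, the contribution to $\mathbb E_{\mathbb P}\sum_k\xi_k^i$ is at most
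$$\mathbb E_{\mathbb Q}\big[8\Gamma\,(\log^+(8\Gamma/\kappa))^i;\ \mathcal G^c\big].$$
This tends to zero because $\mathbb E_{\mathbb Q}\Gamma^2=O(1)$. Thus (A.8) holds.

**Step 3: a weak column exists.** Generate the $N$ samples, and let $\mathcal F$ be the $\sigma$-field they generate. Then permute the entries of $Z_S^{(n)}$ by independent uniform permutations $\pi_n$. This does not change the law of the data. For the permuted data, $\mathcal A$ occurs if
$$\Xi_k:=\sum_n\xi^{(n)}_{\pi_n(k)}\le\tau$$
for some $k$.

Consider the tilted law that keeps the distribution on $\mathcal F$ and draws the $\pi_n(1)$ independently with probabilities $w_k^{(n)}/K$. Its conditional density is $e^W$, where $W=\sum_n\log w^{(n)}_{\pi_n(1)}$. Under this law, $\Xi_1$ and $W$ are sums of IID terms. By (A.8), their means are at most $s(\frac12-t+o(1))$ and $s(\frac{t^2}2+o(1))$, and their variances are $O(s)$.

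Chebyshev's inequality shows that $\{\Xi_1\le\tau,\ W\le\tau'\}$ has tilted probability tending to one. With high probability its conditional tilted probability given $\mathcal F$ is at least $1/2$, and then
$$\Pr[\Xi_1\le\tau\,|\,\mathcal F]\ge\tfrac12e^{-\tau'}.$$

We now use three facts from [18]. A uniformly permuted fixed vector is negatively associated. Independent negatively associated families are jointly so. Nondecreasing functions of disjoint subfamilies inherit the property.

Given $\mathcal F$, the indicators $\mathbf 1\{\Xi_k\le\tau\}$ therefore have nonpositive covariances. The variance of their sum is at most its mean, so
$$\Pr[\mathcal A^c]\le o(1)+2e^{\tau'}/K.\tag{A.9}$$

**Step 4: choice of constants.** Choose $t$ slightly larger than $a/(1+a)$, so that
$$(1-\epsilon)(1+a)^2t^2<a^2,\qquad(1-\epsilon)(1+a)^2(1-2t)<1-a^2.$$
For small $\delta$ and $\kappa$, the first inequality makes (A.9) vanish and the second makes (A.6) vanish. Hence $P(E)\to1$. ∎

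### Proof of Theorem 2.3

Fix positive finite numbers $\chi'<\chi$, $C'<C$ and $J'<J$. We prove the claims with these numbers in the thresholds and without the factor $1+\epsilon$. This implies the theorem and also covers infinite $\chi$, $C$ or $J$.

**The observation.** Let $h$ be the indicator vector of a partition of the alphabet of $Z_1$ into $d$ cells. Put $f(x)=\mathbb E[h(Z_1)|X_1=x]$ and $\varphi=(f,ff^\top)$.

Given $\theta$, the vectors $h(Z_1)$ and $f(X_1)$ have the same mean $\mu$. Let their covariances be $\Sigma$ and $\Pi$. Their cross-covariance is also $\Pi$. To avoid singular matrices, fix $\kappa>0$ and put
$$\tilde h_k=h(Z_k)+\kappa b_k,\qquad\tilde f_k=f(X_k)+\kappa b'_k,$$
where $b_k,b_k'$ are independent and uniform on $\{\pm1\}^d$. The decoder can form $\sum_{k\in S}\tilde f_k$ by adding $K$ such vectors, scaled by $\kappa$, to the first part of $Y$. Define
$$M=\Pi(\Sigma+\kappa^2I)^{-1},\qquad\Omega=\kappa^2I+(\Pi-M\Pi)_+,\qquad\Lambda=\Omega^{-1/2}M\Pi\,\Omega^{-1/2}.$$
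Here $(\cdot)_+$ is the positive part of a symmetric matrix. It matters only for the estimates below, since the Schur complement $\Pi-M\Pi$ is positive semidefinite.

Given $\theta$, the pairs
$$a_k^\circ=\Omega^{-1/2}M(\tilde h_k-\mu),\qquad e_k^\circ=\Omega^{-1/2}(\tilde f_k-\mu)-a_k^\circ$$
are IID, centered and uniformly bounded. Their two components are uncorrelated, with covariances $\Lambda$ and $I$. Put
$$\chi_*=\mathbb E\operatorname{tr}\Lambda(I+\Lambda)^{-1},\qquad C_*=\mathbb E\log\det(I+\Lambda),\qquad J_*=\mathbb E\operatorname{tr}\Lambda.$$

The eigenvalues of $\Lambda(I+\Lambda)^{-1}$ are the squared canonical correlations of $\tilde f_1$ and $\tilde h_1$. Equivalently, they are the max-min values of the quotient
$$\frac{c^\top\Pi(\Pi+\kappa^2I)^{-1}\Pi c}{c^\top(\Sigma+\kappa^2I)c}\ \ge\ \frac{c^\top(\Pi-\kappa^2I)c}{c^\top(\Sigma+\kappa^2I)c}.$$
As $\kappa\to0$, their lower limits are at least the values of (3) restricted to functions constant on cells. Along refining partitions that generate the $\sigma$-field, those values tend to $\lambda_j(\theta)$, because such functions are dense in $L^2(Q_\theta)$. By Fatou's lemma, we can fix the partition and $\kappa$ so that $\chi_*>\chi'$, $C_*>C'$ and $J_*>J'$.

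**Removing the latent parameter.** In each sample, let $\hat\mu=D^{-1}\sum_{k\le D}\tilde h_k$. Let $\hat\Sigma$ be the empirical covariance of all the $h(Z_k)$. Let $\hat\Pi$ be that of the $f(X_k)$, $k\in S$, which $Y$ determines.

Define $\hat M,\hat\Omega,\hat\Lambda$ by the formulas above. These matrices and $\hat\Omega^{-1/2}$ are uniformly bounded and converge in probability to their population versions. The decoder computes
$$a_k=\hat\Omega^{-1/2}\hat M(\tilde h_k-\hat\mu),\qquad y=K^{-1/2}\hat\Omega^{-1/2}\sum_{k\in S}(\tilde f_k-\hat\mu),\qquad y'=(I+\hat\Lambda)^{-1}y.$$
Write $a(R)=K^{-1/2}\sum_{k\in R}a_k$ and $e=y-a(S)$. We use two properties.

1. The $a_k$ are bounded and sum to zero. Their joint law with $(y,y')$ is invariant under permutations of indices that preserve $S$.
2. For unit vectors $v$ with at most $2K$ nonzero entries, $\sum_kv_ka_k$ and $e$ have uniformly bounded sub-Gaussian norms. They differ from $\sum_kv_ka_k^\circ$ and $K^{-1/2}\sum_{k\in S}e_k^\circ$ by $o(1)$ in $L^4$, uniformly in $v$.

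Property 2 follows from Hoeffding's inequality given $\theta$ and the bounded convergence of the matrices. The centering error has sub-Gaussian norm $O(\sqrt{K/D})$, because $|\sum_kv_k|\le\sqrt{2K}$.

By property 1, $\mathbb E\langle a_k,e\rangle=K^{-1/2}\mathbb E\langle a(S),e\rangle$ for $k\in S$. For $k\notin S$ it is $-K/(D-K)$ times this value. The same holds with $y'$ in place of $e$. Property 2 now gives, for every $k$,
$$\begin{aligned}\sqrt K\,\mathbb E\langle a_k,e\rangle&=o(1),&\mathbb E\langle a_k,e\rangle^2&=J_*+o(1),\\ \sqrt K\,\mathbb E\langle a_k,y'\rangle&=\chi_*\mathbf 1\{k\in S\}+o(1),&\mathbb E\langle a_k,y'\rangle^2&=\chi_*+o(1).\end{aligned}\tag{A.10}$$
For the second moments, remove the $k$th summand, of size $O(K^{-1/2})$, from the population version of $e$ or $y'$. What remains is independent of $a_k^\circ$ given $\theta$.

We also use a standard Chernoff bound. Suppose the $\xi^{(n)}$ are IID, with bounded sub-exponential norm and variance tending to $V>0$. Their centered log-moment generating function is $(V/2+o(1))u^2$ as $u\to0$. Hence, for $0<x=o(N)$ and either sign,
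$$\Pr\Big[\pm\sum_n(\xi^{(n)}-\mathbb E\xi^{(n)})\ge\sqrt{2VNx}\Big]\le e^{-(1-o(1))x}.\tag{A.11}$$
Below we omit sample superscripts inside sums and products over $n$.

**Almost exact recovery by exhaustive search.** Let $N\ge2K\log(D/K)/C'$. Put $q(x)=\exp(-\frac12\min\{|x|^2,T\})$, and choose the set $S'$ maximizing $\prod_nq(y-a(S'))$.

Consider $S'$ with $|S'\setminus S|=i=\tau K$, and let $R=S\cap S'$. Let $\bar q_\tau$ be the convolution of $q$ with $\mathcal N(0,\tau\Lambda)$. By property 2 and the central limit theorem, given $\theta$, the vectors $e$, $a(S\setminus S')$ and $a(S'\setminus S)$ are asymptotically independent Gaussians with covariances $I$, $\tau\Lambda$ and $\tau\Lambda$. The functions $q$ and $\bar q_\tau$ are uniformly Lipschitz and take values in $[e^{-T/2},1]$. Therefore
$$\mathbb E\log\frac{q(e)}{\bar q_\tau(y-a(R))}=I_T(\tau)+o(1),\qquad\mathbb E\frac{q(y-a(S'))}{\bar q_\tau(y-a(R))}=1+o(1),\tag{A.12}$$
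where $I_T(\tau)$ is the first expectation in the Gaussian limit. Passing to subsequences on which $\tau$ converges shows that the errors are uniform in $\tau$.

As $T\to\infty$, $\bar q_\tau(x)$ decreases to
$$\det(I+\tau\Lambda)^{-1/2}\exp\big(-\tfrac12x^\top(I+\tau\Lambda)^{-1}x\big).$$
Apply Dini's theorem to the denominator term of $I_T$. Uniformly on $[0,1]$,
$$I_T(\tau)\to\tfrac12\mathbb E\log\det(I+\tau\Lambda)\ge\tau C_*/2.$$
Given $\gamma>0$, fix $T$ and $\delta>0$ with $I_T(\tau)\ge\tau C'/2+2\delta$ on $[\gamma,1]$. Since $N/K\to\infty$, Hoeffding's inequality and a union bound show that, with high probability,
$$\sum_n\log\frac{q(e)}{\bar q_\tau(y-a(R))}\ge N(\tau C'/2+\delta)$$
for all $R\subset S$ with $\tau=1-|R|/K\ge\gamma$.

By Markov's inequality and (A.12), the probability that this event holds and $S'$ scores at least as high as $S$ is at most $(K/D)^ie^{-\delta N/2}$. There are at most $2^K(eD/i)^i\le(2e)^K(D/K)^i$ such sets for each $i$, where $e$ in this count is Euler's number. Summing over $i\ge\gamma K$ gives $o(1)$. Letting $\gamma\to0$ slowly proves almost exact recovery.

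**Almost exact recovery by correlation.** Let $N\ge2K\log(D/K)/\chi'$, and select the $K$ largest scores $\sum_n\langle a_k,y'\rangle$. Fix $\delta\in(0,1)$ with $(1-\delta)^2\chi_*>\chi'$, and consider the level $(1-\delta)N\chi_*/\sqrt K$.

By (A.10) and Chebyshev's inequality, a salient score falls below this level with probability $O(K/N)=o(1)$. By (A.11), any other score reaches it with probability at most
$$\exp\Big(-(1-o(1))\frac{(1-\delta)^2N\chi_*}{2K}\Big)=o(K/D).$$
The expected number of scores on the wrong side is $o(K)$, which proves almost exact recovery. The cost is $O(ND)$.

**From almost exact to exact recovery.** Suppose also that $N\ge2K(\sqrt{\log K}+\sqrt{\log D})^2/J'$. Define
$$\zeta_k=\frac{\sqrt K}{NJ_*}\sum_n\langle a_k,e\rangle,\qquad A_{kl}=\frac1{NJ_*}\sum_n\langle a_k,a_l\rangle.$$
Apply (A.10) and (A.11), with $x=(1+\delta)\log K$ on $S$ and $x=(1+\delta)\log D$ off $S$. With high probability,
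$$\max_{l\notin S}\zeta_l-\min_{k\in S}\zeta_k\le\sqrt{(1+\delta)J'/J_*}+o(1)\le1-b\tag{A.13}$$
for suitably small constants $\delta,b>0$.

For each unit vector $v$ with at most $2K$ nonzero entries, property 2 and Bernstein's inequality give
$$\Pr\big[|v^\top(A-I)v|>b/8\big]\le2\exp(-cN),$$
with $c>0$ independent of $v$. Take a $1/4$-net of the unit sphere on each support of size $\lfloor4\gamma K\rfloor$. These nets have at most $(9D)^{4\gamma K}$ points in total, while $N\ge2K\log D/J'$. For a small fixed $\gamma>0$, with high probability every principal submatrix of $A-I$ of size at most $4\gamma K$ thus has norm at most $b/4$. Work on this event and on (A.13).

Given any $\hat S$ with $i=|\hat S\setminus S|\le\gamma K$, replace it by the indices of the $K$ largest values of
$$z_k=\mathbf 1\{k\in\hat S\}+\frac{\sqrt K}{NJ_*}\sum_n\langle a_k,y-a(\hat S)\rangle.$$
In vector form, $z=\mathbf 1_S+\zeta+(A-I)v$, where $v=\mathbf 1_S-\mathbf 1_{\hat S}$.

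Suppose the new set has $i'$ errors, and put $j=\min\{i',\lfloor\gamma K\rfloor\}$. Let $v'$ equal $1$ on $j$ missed salient indices, $-1$ on $j$ wrongly selected indices, and $0$ elsewhere. The selection rule gives
$$0\ge\langle v',z\rangle\ge bj-\frac b4\sqrt{2j}\sqrt{2i}.$$
Thus $j\le i/4<\lfloor\gamma K\rfloor$, and so $i'=j\le i/4$.

This holds simultaneously for all such $\hat S$, so the same samples may be reused. Starting from either almost exact estimate, $O(\log K)$ steps of cost $O(ND)$ return $S$. ∎

### Proof of Corollary 2.1

Group the salient indices by coefficient value, and condition on the class sizes. A value of probability $p>0$ has a class of size $(p+o(1))K$ with high probability. The threshold (2) for that size is $(p+o(1))\max\{N_C,N_J\}$.

For sufficiency, let $Y$ report the size of each class and its statistic from Theorem 2.3. Decode the classes separately.

For necessity, single out a value of probability $p_*$. Reveal $\theta^N$, together with the indices, coefficients and clean columns of all other classes. The remaining class is uniform among $D-O(K)$ indices. The revealed columns are independent of the remaining ones given $\theta^N$, and $Y$ can be simulated from them and the shuffled values of the remaining class. Theorem 2.2(b) applies. ∎

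### Proof of Theorem 3.1

Given $\theta$, the pair $(X_1,Z_1)$ is Gaussian with squared correlation $1/(1+\omega)$. Mehler's formula gives $\lambda_j=(1+\omega)^{-j}$, so (A5) holds and $\chi=1/\omega$. Expanding the logarithms and summing over $j$,
$$C=\sum_{i\ge1}\frac1{i\,((1+\omega)^i-1)}\le\sum_{i\ge1}\frac1{i^2\omega}=\frac{\pi^2}{6\omega}.$$
Dominated convergence gives the limit in (a). Part (b) follows from this bound and Theorem 2.1.

For (c), repeat the proof of Theorem 2.2(a) with $\sum_kU_k$ in place of $U$. The likelihood ratio becomes a conditional expectation of $L$, so its second moment is still at most $e^B$. The only other input to that proof, besides symmetry and conditional independence, is the mutual information, which is now $\frac12\log(1+1/\omega)$. ∎

### Proof of Theorem 3.2

For centered $\phi$, the conditional mean $\mathbb E[\phi(X_1)|Z_1,\theta]$ equals $\phi(Z_1)$ when the entry is present, and zero otherwise. The adjoint of the operator in (3) is therefore $\sqrt{1-p}$ times an isometry on a space of dimension $q-1$. Hence $\lambda_1=\cdots=\lambda_{q-1}=1-p$, and the other $\lambda_j$ vanish. Substitute these values in Theorems 2.2 and 2.3. ∎

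## References

[1] C. Aksoylar and V. Saligrama. Sparse recovery with linear and nonlinear observations: dependent and noisy data. arXiv:1403.3109.

[2] C. Aksoylar, G. Atia and V. Saligrama. Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. arXiv:1304.0682.

[3] J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. arXiv:1501.07440.

[4] J. Chen and J. Scarlett. Exact thresholds for noisy non-adaptive group testing. arXiv:2401.04884.

[5] P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40, 2012.

[6] Y. Chen and C. Caramanis. Orthogonal matching pursuit with noisy and missing data: low and high dimensional results. arXiv:1206.0823.

[7] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

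[8] C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.* 46, 2018.

[9] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields* 131, 2005.

[10] S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

[11] E. B. Dynkin and A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* 11, 1983.

[12] S. Gong, Y. Wu and J. Xu. The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.

[13] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[14] P.-L. Lions and C. Villani. Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris* 321, 1995.

[15] A. Mazumdar and N. Sangwan. Exact recovery of sparse binary vectors from generalized linear measurements. arXiv:2502.16008.

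[16] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27, 2009.

[17] S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inform. Theory* 40, 1994.

[18] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
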